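# Condition-number-free rounding-error bounds for sparse Galerkin multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic rounding-error bounds known for multigrid grow with the square root of the matrix condition number $\kappa$, and they rely on residuals computed in a precision that resolves $1/\kappa$. This paper removes $\kappa$ from the solve phase. We consider any symmetric positive definite matrix $A$ with a convergent Galerkin V-cycle on $\ell$ levels, assuming bounded symbolic stencils and a uniformly damped local smoother such as Gauss–Seidel. After one setup of linear cost in higher precision, the same cycle can be run at linear cost in a single precision $\varepsilon$, with limiting relative accuracy $O(\ell^{3/2}\varepsilon)$ in the energy norm. Here the iterate is stored as one vector per level, and the restrictions of the right-hand side are supplied to working accuracy. With ordinary nodal input $b$ and nodal output, the Euclidean error is $O(\ell^{3/2}\varepsilon)\|A^{-1}\|\|b\|$. The constants depend only on the stencil size, the smoother, and the exact convergence factor. The factor $\ell^{3/2}$ disappears if coarser levels carry slightly more bits. For multilevel input and output, it also disappears in one fixed precision when a strengthened Cauchy–Schwarz inequality holds.

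## 1. Introduction

Short floating point formats save time, memory, and energy, but the linear systems for which these savings matter most are large and ill-conditioned. Multigrid is a natural place to try to reconcile the two. In exact arithmetic, a good multigrid cycle converges at a rate that does not depend on the condition number $\kappa$. Its known algebraic rounding-error bounds do depend on it.

Those bounds originate with McCormick, Benzaken, and Tamstorf [8], who analyzed V-cycles within iterative refinement for sparse symmetric positive definite (SPD) matrices. Their cycle is guaranteed to converge when $\kappa^{1/2}$ times its unit roundoff is small. To reach a relative energy error $\delta$, they store the iterate with unit roundoff about $\delta\kappa^{-1/2}$ and compute every outer residual with unit roundoff about $\delta\kappa^{-1}$. They also showed that rounding the nodal values of the exact solution can already cost a factor $\kappa^{1/2}$.

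The dependence on $\kappa$ persists in later work on quantized matrices [12], post-relaxation [9], and block floating point arithmetic [7]. Compact multigrid [11, 2] avoids the storage barrier by spreading the iterate over the levels. The recent solver in [2], whose accuracy is supported by experiments, still forms residuals from nodal values in a precision that grows with the grid.

We prove that the dependence on $\kappa$ can be confined to the setup. For any Galerkin hierarchy satisfying the locality, relaxation, and convergence assumptions of Section 3, we construct an implementation of the V-cycle with the same exact iterates and, up to a constant, the same cost. If level $j$ uses unit roundoff $\varepsilon_j$, then its rounding errors are governed by

$$
\sum_{j=1}^{\ell}(\ell-j+1)^{1/2}\varepsilon_j
\qquad\text{in place of}\qquad
\sum_{j=1}^{\ell}\kappa(A_j)^{1/2}\varepsilon_j .
$$

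The same quantity bounds the limiting accuracy, so no high-precision residuals are needed. The construction uses no geometry, no element matrices, no sign conditions, and no knowledge of the near null space.

There are two qualifications. First, the setup uses higher precision, once per matrix. Second, relative accuracy in energy refers to an iterate held in multilevel form, and for an arbitrary right-hand side (RHS) it requires the restrictions of that RHS to working accuracy. For nodal input and output we obtain instead a Euclidean error proportional to $\|A^{-1}\|\|b\|$. Ye [15] calls this *inverse-equivalent* accuracy and obtains it from accurate factorizations of diagonally dominant matrices. Here it holds, up to a factor $\ell^{3/2}$, for the whole multigrid class at the cost of V-cycles.

The main observation is that the stencils of a Galerkin hierarchy form a forest. A coarse-level function affects the residuals at all descendants of a stencil only through its few values on that stencil. We give these values coordinates whose Euclidean length measures that effect. In these coordinates, all transfers between levels are sparse contractions, and all transferred quantities are controlled by the energy.

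Several ingredients are known. Writing multigrid as relaxation on a multilevel generating system is due to Griebel [5]; see also [14]. Choosing state coordinates to control roundoff goes back to digital filter design [10]. Our normalization is related to normal forms of time-varying systems [4] and orthogonal nested bases for hierarchical matrices [3], whose stability is studied in [13]. For second-order problems on tensor-product grids, Bachmayr and Kazeev [1] found a stable explicit representation of the BPX-preconditioned operator, which is the closest precursor of Theorem 9.1. To our knowledge, the construction for general Galerkin hierarchies and the resulting bounds for V-cycles are new.

Section 2 states the rounding model and Section 3 the assumptions. Sections 4 and 5 describe the cycle and its setup. The main theorem is proved in Section 6. Section 7 treats one fixed precision and Section 8 full multigrid (FMG). Section 9 considers changing coefficients and matrices that are not SPD, and Section 10 concludes.

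## 2. Floating Point Estimates

We use the standard model $\mathrm{fl}(x\circ y)=(x\circ y)(1+\delta)$, $|\delta|\le\varepsilon$, and ignore overflow and underflow [6]. Nothing else is assumed about the individual errors. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_A=\|A^{1/2}x\|$.

Unless stated otherwise, $C$ denotes a constant that depends only on the parameters $p,\alpha,\sigma$ of Section 3. Its value may change between occurrences. A matrix is *sparse* if each row and column has at most $C$ nonzeros.

If $M$ is sparse and $\|M\|\le\beta$, then its entries are bounded by $\beta$, so $\||M|\|\le C\beta$. Suppose that $M$ is stored as a sparse matrix with normwise error at most $C\varepsilon\beta$, where $C\varepsilon\le1$. By the inner product bound [6, Chap. 3], rounding $v$ and multiplying in $\varepsilon$-precision gives

$$
Mv+\delta,\qquad \|\delta\|\le C\varepsilon\beta\|v\|. \tag{2.1}
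$$

Similarly, the error in a computed sum $v+w$ is at most $C\varepsilon(\|v\|+\|w\|)$.

## 3. Multigrid Hierarchy

Consider $Ax=b$ with $A\in\mathbb R^{n\times n}$ SPD. The levels run from $1$ (coarsest) to $\ell$ (finest). Level $j$ has $n_j$ unknowns, and $\bar n=\sum_j n_j$. The interpolation matrices $P_j\in\mathbb R^{n_j\times n_{j-1}}$ have full column rank, and

$$
\bar P_j=P_\ell\cdots P_{j+1},\qquad A_j=\bar P_j^tA\bar P_j .
$$

Relaxation on level $j$ acts along the columns $z$ of a matrix $Z_j$, scaled so that $0<\|z\|_{A_j}\le1$. For point relaxation, take $Z_j=\operatorname{diag}(A_j)^{-1/2}$. The approximate inverses used before and after coarsening are $Z_jS_jZ_j^t$ and $Z_jS_j'Z_j^t$. Put

$$
\Phi_j=\bar P_jZ_j,\qquad H_j=\Phi_j^tA\Phi_j,\qquad G_j=I-\Phi_jS_j\Phi_j^tA,
$$

and define $G_j'$ from $S_j'$ in the same way. On the range of $\bar P_J$, the V-cycle with top level $J$ has the error propagation matrix [14]

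$$
V_J=G_J'\cdots G_1'G_1\cdots G_J .
$$

The choice $S_j'=0$ gives the V$(1,0)$-cycle of [8].

We also fix a matrix $E$ with $n$ columns and $E^tE\preceq A$, which serves for input and output. Examples are a small multiple of the identity, a discrete gradient with $E^tE=A$, and the matrix with no rows. The RHS is given in the form

$$
b=b_0+E^tg. \tag{3.1}
$$

The solver receives $g$ and the restrictions $f_j=\Phi_j^tb_0$. Either term in (3.1) may be zero.

Our assumptions are as follows.

**(A1) Locality.** Each row and column of $A_j$, $P_j$, and $Z_j$ has at most $p$ nonzeros. Each level has a family of *patches*, which are nonempty sets of at most $p$ of its unknowns, with these properties:

- Each column $z$ of $Z_j$ is *owned* by one level-$j$ patch containing the support of $A_jz$. Each row of $E$ is owned by one level-$\ell$ patch containing its support.
- Each patch $\pi'$ on level $j+1$ has a *parent* on level $j$ that contains the support of every row of $P_{j+1}$ indexed by $\pi'$.
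- A patch has at most $p$ children and owns at most $p$ columns and $p$ rows. An unknown lies in at most $p$ patches.

**(A2) Relaxation.** Each $S\in\{S_j,S_j'\}$ is either zero or invertible with

$$
S^{-1}+S^{-t}-H_j\succeq\alpha I,\qquad \alpha>0. \tag{3.2}
$$

The product $Sr$ is computed in $O(n_j)$ operations in $\varepsilon_j$-precision, with error at most $\sigma\varepsilon_j\|r\|$.

**(A3) Convergence.** There is a $\rho<1$ such that $\|V_Jv\|_A\le\rho\|v\|_A$ on the range of $\bar P_J$, for each top level $J$ that is used.

For point relaxation, (A1) is just sparsity with the nonzeros counted symbolically, that is, without credit for cancellation in the Galerkin products.

**Lemma 3.1** (*Stencil Forest*). Let each $Z_j$ be diagonal. Choose a symmetric sparsity pattern for $A$ and patterns without empty rows for the $P_j$, allowing explicit zeros. Give $A_{j-1}$ the pattern of the symbolic product $P_j^tA_jP_j$. If all these patterns have at most $p$ entries per row and column, then (A1) holds for diagonal $E$. It also holds if $E$ has at most $p$ nonzeros per column, no zero rows, and $|E|^t|E|$ lies in the pattern of $A$.

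*Proof.* Let the patch of unknown $i$ be the pattern of row $i$ of $A_j$, and let it own column $i$ of $Z_j$. Choose any $a$ with $(i,a)$ in the pattern of $P_j$, and make the patch of $a$ its parent. If $i'$ lies in the patch of $i$ and $(P_j)_{i'a'}\ne0$, then the chain $a,i,i',a'$ puts $(a,a')$ in the pattern of $A_{j-1}$. This is the parent property. Assign each row of $E$ to the patch of any index in its support. The counting conditions follow from the row and column bounds. $\square$

Condition (3.2) is a uniform version of the requirement that relaxation converge in energy. It implies $\|S\|\le2/\alpha$, because $d=Sr$ satisfies $\alpha\|d\|^2\le2d^tr$. Damped Jacobi, $S=\omega I$, satisfies it when $2/\omega-\|H_j\|\ge\alpha$.

For Gauss–Seidel, $H_j=I+L+L^t$ and $S=(I+L)^{-1}$, so $\alpha=1$. Since $\|S\|\le2$, backward stability of substitution gives a $\sigma$ depending only on $p$. The same holds for multiplicative Schwarz relaxation on small overlapping blocks, however ill-conditioned they are, if $Z_j$ consists of energy-orthonormal bases of the blocks.

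By (A1), each row of $H_j$ has at most $p^2$ nonzeros, all of modulus at most one. Hence

$$
\|\Phi_jv\|_A\le p\|v\|,\qquad \|\Phi_j^tAw\|\le p\|w\|_A, \tag{3.3}
$$

and

$$
\Lambda_j:=\max_{\|w\|_A=1}\sum_{k=j}^{\ell}\|\Phi_k^tAw\|^2\le p^2(\ell-j+1). \tag{3.4}
$$

## 4. State-Space V-cycle

The iterate is stored as $c=(c_1,\dots,c_\ell)$, which represents the exact sum $x=\sum_j\Phi_jc_j$. Partial sums are denoted by $x_{<j}$ and $x_{\ge j}$. The cycle replaces $A_j$ and $P_j$ by the following data.

**Definition 4.1** (*Realization*). Set $R_{\ell+1}=E$ and $P_{\ell+1}=I$. A *realization* consists of matrices $R_j,X_j,Y_j,K_j$, $1\le j\le\ell$, satisfying

$$
Z_j^tA_j=X_jR_j,\qquad R_{j+1}P_{j+1}=Y_jR_j,\qquad K_j=R_jZ_j, \tag{4.1}
$$

where $X_j,Y_j,K_j$ are sparse with dimensions at most $Cn_j$, and $\|Y_j\|\le1$. Define

$$
O_{\ell+1}=I,\qquad O_j=\begin{bmatrix}X_j\\ O_{j+1}Y_j\end{bmatrix}.
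$$

*Gains* of the realization are numbers $\lambda_j\ge1$ and $\omega_1\ge\dots\ge\omega_{\ell+1}=1$ such that

$$
\|R_jv\|\le\lambda_j\|v\|_{A_j},\qquad \|O_j\|\le\omega_j. \tag{4.2}
$$

It follows that

$$
\|X_j\|\le\omega_j,\qquad \|Y_j\|\le1,\qquad \|K_j\|\le p\lambda_j. \tag{4.3}
$$

Only $X_j,Y_j,K_j$ and the smoothers are kept for the solve phase. We assume that these three matrices are stored with errors at most $C\varepsilon_j$ times their bounds in (4.3), and that $f_j$ is supplied with error at most $\varepsilon_j\|f_j\|$. In Algorithm 1, each statement with index $j$ is executed in $\varepsilon_j$-precision.

> **Algorithm 1.** State-Space V-Cycle ($\mathcal{SV}$)
>
> **Initialize** (once)
> 1. Set all $c_j\leftarrow0$, all $s_j\leftarrow0$, and $t_{\ell+1}\leftarrow-g$.
> 2. For $j=\ell,\dots,1$: $\;t_j\leftarrow Y_j^tt_{j+1}$.
>
> **Relax**$(j,S)$ (skipped if $S=0$)
> 1. $r\leftarrow X_js_j+K_j^t(Y_j^tt_{j+1}+X_j^tc_j)-f_j$.
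> 2. $c_j\leftarrow c_j-Sr$.
>
> **Cycle**$(J)$
> 1. For $j=J,\dots,1$: Relax$(j,S_j)$, then $t_j\leftarrow Y_j^tt_{j+1}+X_j^tc_j$.
> 2. For $j=1,\dots,J$: Relax$(j,S_j')$, then $s_{j+1}\leftarrow Y_j(s_j+K_jc_j)$.

Each of the two loops in a cycle is called a *sweep*. A cycle costs $O(n_1+\dots+n_J)$ operations. A *schedule* is a sequence of top levels $J_1,\dots,J_k$ with $J_{i+1}\in\{J_i,J_i+1\}$ and $J_k=\ell$. Repeated V-cycles have all $J_i=\ell$, while FMG uses each of $1,\dots,\ell$ a fixed number of times.

**Lemma 4.2** (*Exact Arithmetic*). In exact arithmetic and for any schedule, every call of Relax$(j,S)$ has $r=\Phi_j^t(Ax-b)$. Thus $\mathcal{SV}$ produces the iterates of the standard cycle. The states satisfy

$$
\|s_j\|\le\lambda_j\|x_{<j}\|_A,\qquad \|t_j\|\le\omega_j(\|c\|+\|g\|),\qquad 1\le j\le \ell, \tag{4.4}
$$

when they are computed, and the final output is $s_{\ell+1}=Ex$.

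*Proof.* By the order of the loops, whenever level $j$ is relaxed, $s_j$ has been computed from the current $c_1,\dots,c_{j-1}$, and $t_{j+1}$ from the current $c_{j+1},\dots,c_\ell$.

Let $v_1=0$ and $v_{j+1}=P_{j+1}(v_j+Z_jc_j)$, so that $\bar P_jv_j=x_{<j}$. By (4.1) and induction, $s_j=R_jv_j$. This gives the first bound in (4.4), the formula $s_{\ell+1}=Ex$, and

$$
X_js_j=Z_j^tA_jv_j=\Phi_j^tAx_{<j}.
$$

The recursion for $t_j$ gives $t_j=O_j^t(c_j,\dots,c_\ell,-g)$, and hence the second bound. It also gives $R_j^tt_j=P_{j+1}^tR_{j+1}^tt_{j+1}+A_jZ_jc_j$. By induction, $R_j^tt_j=\bar P_j^t(Ax_{\ge j}-E^tg)$. The second term of $r$ therefore equals $\Phi_j^t(Ax_{\ge j}-E^tg)$, and adding the three terms proves the claim. $\square$

## 5. Setup

We now construct a realization whose gains do not depend on $\kappa$. Fix $\mu\in(0,1]$. Outside Section 7, we use only $\mu=1$. Let $\bar\kappa\ge\max_j\kappa(A_j)$, let $a_j$ be the largest diagonal entry of $A_j$, and put

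$$
\Omega=\ell\,\bar\kappa\,\mu^{-2\ell},\qquad \nu_j=\frac{a_j}{p\,\Omega}.
$$

> **Algorithm 2.** Setup
>
> For $j=\ell,\dots,1$:
> 1. For each patch $\pi$ on level $j$, form a matrix $F_\pi$ with columns indexed by $\pi$ and two kinds of rows:
>    - (a) the rows $z^tA_j$ for the columns $z$ owned by $\pi$;
>    - (b) the rows of $\mu^{-1}R_{\pi'}P_{j+1}[\pi',\pi]$ for all children $\pi'$, or, if $j=\ell$, the rows of $\mu^{-1}E$ owned by $\pi$.
> 2. Compute the upper triangular Cholesky factor $R_\pi$ of $F_\pi^tF_\pi+\frac12\nu_jI$. Define $R_jv=(R_\pi\, v|_\pi)_\pi$.
> 3. Assemble $X_j$ from the rows of kind (a) of the matrices $F_\pi R_\pi^{-1}$, and $Y_j$ from $\mu$ times their rows of kind (b). Each such row acts on block $\pi$ of the state.
> 4. Set $K_j=R_jZ_j$.

**Theorem 5.1** (*Setup*). Assume (A1). Run Algorithm 2 in a precision $\bar\varepsilon$ with $C\Omega^2\bar\varepsilon\le\min_j\varepsilon_j$, using the entries of $A_j,P_j,Z_j,E$ rounded to that precision. It takes $O(\bar n)$ operations. The computed factors $R_\pi$, with steps 1, 3, and 4 interpreted exactly, define a realization satisfying

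$$
\|X_js\|^2+\mu^{-2}\|Y_js\|^2\le\|s\|^2 \tag{5.1}
$$

and, for $w=\bar P_jv$,

$$
\|R_jv\|^2\le\|w\|_A^2+\mu^{-2(\ell-j+1)}\|Ew\|^2+\sum_{k=j}^{\ell}\mu^{-2(k-j)}\|\Phi_k^tAw\|^2. \tag{5.2}
$$

The computed $X_j,Y_j,K_j$ are within $C\varepsilon_j$ of this realization. For $\mu=1$, it has gains

$$
\omega_j=1,\qquad \lambda_j=(2+\Lambda_j)^{1/2}. \tag{5.3}
$$

*Proof.* Let $F_\pi$ denote the exact matrix formed from the computed factors of the children. We show by descending induction on the level that

$$
F_\pi^tF_\pi+\tfrac14\nu_jI\preceq R_\pi^tR_\pi\preceq F_\pi^tF_\pi+\nu_jI. \tag{5.4}
$$

First suppose that (5.4) holds on levels $j,\dots,\ell$. By (A1), restricting the rows in step 1 to $\pi$ discards no nonzeros, so (4.1) holds. Each $F_\pi R_\pi^{-1}$ has norm at most one. Different patches use disjoint rows and disjoint state blocks, which gives (5.1). The matrices $X_j,Y_j,K_j$ have at most $p^3$ nonzeros per row and column. There are at most $pn_j$ patches, each requiring $C$ operations.

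Summing the upper bound in (5.4) over the patches yields

$$
\|R_jv\|^2\le\|Z_j^tA_jv\|^2+\mu^{-2}\|R_{j+1}P_{j+1}v\|^2+p\nu_j\|v\|^2.
$$

Since $a_j/\bar\kappa\le\lambda_{\min}(A_j)$, the last term is at most $\ell^{-1}\mu^{2\ell}\|w\|_A^2$. Unrolling this inequality proves (5.2).

Now assume (5.4) on the levels finer than $j$. We have $\|A_j\|\le pa_j$. The Galerkin condition, (3.3), and (5.2) give

$$
\|P_{j+1}\|^2\le\|A_j\|\|A_{j+1}^{-1}\|,\qquad
\|Z_j\|^2\le p^2\|A_j^{-1}\|,\qquad
\mu^{-2}\|R_{j+1}\|^2\le C\ell\mu^{-2\ell}\|A_{j+1}\|,
$$

where $A_{\ell+1}=A$. Both $\|Z_j\|\|A_j\|$ and $\mu^{-1}\|R_{j+1}\|\|P_{j+1}\|$ are therefore at most $C(\Omega a_j)^{1/2}$. Thus $\|F_\pi\|\le C(\Omega a_j)^{1/2}$, and by (2.1) the computed $F_\pi$ has error at most $C\bar\varepsilon(\Omega a_j)^{1/2}$.

The shifted Gram matrix has order at most $p$ and condition number at most $C\Omega^2$. Its Cholesky factorization consequently succeeds and is backward stable [6, Chap. 10], so

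$$
\|R_\pi^tR_\pi-F_\pi^tF_\pi-\tfrac12\nu_jI\|\le C\bar\varepsilon\,\Omega a_j\le\tfrac14\nu_j .
$$

This proves (5.4) on level $j$.

By (5.4), $\|R_\pi\|\le C(\Omega a_j)^{1/2}$ and $\|R_\pi^{-1}\|\le C(\Omega/a_j)^{1/2}$. Backward stability of substitution [6, Chap. 8] shows that the rows of $F_\pi R_\pi^{-1}$, which have norm at most one, are computed with error at most $C\bar\varepsilon\Omega$. The error in $K_j$ is at most $C\bar\varepsilon\|R_j\|\|Z_j\|\le C\bar\varepsilon\Omega$. Finally, (5.1) gives $\|O_j\|\le1$ by induction, and (5.2) with $\mu=1$ gives the stated $\lambda_j$. $\square$

**Remark 5.2** (*Why the Setup Needs More Bits*). For the discrete Laplacian, replacing $A$ by $A+\lambda_{\min}(A)I$ changes the entries by a relative amount $O(1/\kappa)$ but halves the solution along the lowest eigenvector. A method that is given a general matrix by its entries must therefore resolve about $\log_2\kappa$ bits of them at some point. Here this happens once, and the setup does not involve the RHS.

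## 6. Convergence Theory: Multigrid V-cycle

We first estimate the response of one sweep to three kinds of perturbation. In the next lemma, the index $i$ counts levels in the order in which they are relaxed, and $S_i$ is the smoother applied at that step.

**Lemma 6.1** (*Perturbed Sweep*). Assume (A1) and (A2), and let

$$
e_i=e_{i-1}+\Phi_id_i,\qquad
d_i=-S_i\big(\Phi_i^tA(e_{i-1}+z_i)+\eta_i\big)+\theta_i .
$$

Let $e_i^0,d_i^0$ be the sequences obtained from the same $e_0$ when all $z_i,\eta_i,\theta_i$ vanish. With $z_0=0$, define

$$
\Delta=\Big(\sum_i\|\eta_i\|^2\Big)^{1/2}+\sum_i\|\theta_i\|+\sum_i\|z_i-z_{i-1}\|_A .
$$

Then, writing $d$ and $d^0$ for the stacked corrections,

$$
\|e_i^0\|_A\le\|e_0\|_A,\qquad \|d^0\|\le C\|e_0\|_A,\qquad
\|e_i-e_i^0\|_A+\|d-d^0\|\le C\Delta .
$$

*Proof.* If $y=-S_i(\Phi_i^tAe+\eta)$, then $\Phi_i^tAe=-S_i^{-1}y-\eta$. By (3.2),

$$
\begin{aligned}
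\|e+\Phi_iy\|_A^2
&=\|e\|_A^2-y^t(S_i^{-1}+S_i^{-t}-H_i)y-2y^t\eta\\
&\le\|e\|_A^2-\tfrac\alpha2\|y\|^2+\tfrac2\alpha\|\eta\|^2 .
\end{aligned} \tag{6.1}
$$

Summing with $\eta=0$ proves the first two bounds.

For the third, linearity lets us take $e_0=0$. Put

$$
\psi_i^2=\|e_i+z_i\|_A^2+\tfrac\alpha2\sum_{k\le i}\|d_k-\theta_k\|^2 .
$$

Apply (6.1) with $e=e_{i-1}+z_i$ and $y=d_i-\theta_i$. The triangle inequality and (3.3) give

$$
\psi_i\le\Big(\big(\psi_{i-1}+\|z_i-z_{i-1}\|_A\big)^2+\tfrac2\alpha\|\eta_i\|^2\Big)^{1/2}+p\|\theta_i\| .
$$

Since $((u+v)^2+w^2)^{1/2}\le u+(v^2+w^2)^{1/2}$ for nonnegative numbers, induction yields

$$
\psi_i\le\Big(\tfrac2\alpha\sum_{k\le i}\|\eta_k\|^2\Big)^{1/2}+\sum_{k\le i}\big(\|z_k-z_{k-1}\|_A+p\|\theta_k\|\big)\le C\Delta .
$$

The claim follows because $\|z_i\|_A\le\Delta$ and $\|\theta\|\le\Delta$. $\square$

Let $u_J=\bar P_JA_J^{-1}\bar P_J^tb$ be the Galerkin solution on level $J$. For a schedule $J_1,\dots,J_k$, set $u_{J_0}=0$ and define

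$$
\tau=\sum_{j=1}^{\ell}\lambda_j\omega_j\varepsilon_j,\qquad
D=\|A^{-1}b_0\|_A+\|g\|+\sum_{i=1}^{k}\|u_{J_i}-u_{J_{i-1}}\|_A . \tag{6.2}
$$

Let $x^{(i)}$ be the exact-arithmetic iterate after $i$ cycles, and let $\hat x^{(i)}$ be the vector represented by the computed coefficients.

**Theorem 6.2** ($\mathcal{SV}$). Assume (A1)–(A3), and run Algorithm 1 with any realization and any schedule of $k$ cycles, with data stored as in Section 4. There is a constant $C=C(p,\alpha,\sigma)$ such that, if $Ck\tau\le1-\rho$, then the computed iterate and output satisfy

$$
\|\hat x^{(k)}-x^{(k)}\|_A+\|s_{\ell+1}-Ex^{(k)}\|\le\frac{C\tau}{(1-\rho)^2}\,D . \tag{6.3}
$$

*Proof.* Let $B$ be the largest value taken during the computation by any of

$$
D,\qquad \|c\|,\qquad \|\hat x_{<j}\|_A,\qquad \|s_j\|/\lambda_j,\qquad \|t_j\|/\omega_j\qquad(1\le j\le\ell).
$$

We bound all errors in terms of this finite number, and then bound $B$ itself.

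*Step 1: Local errors.* Let $\delta t_j$ and $\delta s_{j+1}$ be the errors committed in single evaluations of the two state recursions. By (2.1) and (4.3),

$$
\|\delta t_j\|\le C\omega_j\varepsilon_jB,\qquad \|\delta s_{j+1}\|\le C\lambda_j\varepsilon_jB . \tag{6.4}
$$

Since $\|Y_j\|\le1$, each computed state is within $C\tau B$ of the state that the exact recursion would produce from the same coefficients.

By (3.3), $\|f_j\|\le pB$. The residual in Relax therefore has norm at most $C\lambda_j\omega_jB$, and its evaluation from the stored states commits an error at most $C\lambda_j\omega_j\varepsilon_jB$. By (A2), applying $S$ and updating $c_j$ commits a further error $\theta_j$ with the same bound.

*Step 2: Effect of the state errors.* Fix a sweep. The states that it uses come from one pass of each recursion, so each $\delta s_i$ and $\delta t_i$ has a single value throughout the following argument.

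The error $\delta s_i$ changes the residual on level $j\ge i$ by $X_jY_{j-1}\cdots Y_i\,\delta s_i$. Stacked over $j$, these changes form part of $O_i\,\delta s_i$, whose norm is at most $C\lambda_{i-1}\omega_{i-1}\varepsilon_{i-1}B$. Let $\eta_j$ be the sum of all such changes on level $j$ and the local residual error from Step 1. Then

$$
\Big(\sum_j\|\eta_j\|^2\Big)^{1/2}\le C\tau B .
$$

The error $\delta t_i$ changes the residual on level $j<i$ by $K_j^tY_j^t\cdots Y_{i-1}^t\,\delta t_i$. By (4.1), $Y_{i-1}\cdots Y_jK_j=R_iP_i\cdots P_{j+1}Z_j$. This change therefore equals

$$
\Phi_j^tA\xi_i,\qquad \xi_i=\bar P_iA_i^{-1}R_i^t\,\delta t_i .
$$

The key point is that $\xi_i$ does not depend on $j$, so all coarser levels see the same perturbation of the iterate. By (4.2) and (6.4),

$$
\|\xi_i\|_A=\|A_i^{-1/2}R_i^t\,\delta t_i\|\le\lambda_i\|\delta t_i\|\le C\lambda_i\omega_i\varepsilon_iB .
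$$

Level $j$ sees the shift $\sum_{i>j}\xi_i$. In either sweep direction, the total variation of this shift, including its initial value, is at most $2\sum_i\|\xi_i\|_A\le C\tau B$.

For $j\le J$ we have $\Phi_j^t(A\hat x-b)=\Phi_j^tA(\hat x-u_J)$. By Lemma 4.2, each computed sweep is thus of the form in Lemma 6.1, with $e=\hat x-u_J$ and $\Delta\le C\tau B$.

*Step 3: Accumulation over cycles.* Applying Lemma 6.1 to both sweeps of cycle $i$ and subtracting the exact iteration gives

$$
\hat x^{(i)}-x^{(i)}=V_{J_i}\big(\hat x^{(i-1)}-x^{(i-1)}\big)+\delta_i,\qquad \|\delta_i\|_A\le C\tau B .
$$

The vector in parentheses lies in the range of $\bar P_{J_i}$. By (A3),

$$
\|\hat x^{(i)}-x^{(i)}\|_A\le\frac{C\tau B}{1-\rho}. \tag{6.5}
$$

*Step 4: The bound on $B$.* Put $m_i=\|x^{(i-1)}-u_{J_i}\|_A$ and $m_0=0$. Then $m_i\le\rho m_{i-1}+\|u_{J_i}-u_{J_{i-1}}\|_A$, so $\sum_im_i\le D/(1-\rho)$.

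By (6.5) and Lemma 6.1, every intermediate error in cycle $i$ has energy norm at most

$$
C\Big(m_i+\frac{\tau B}{1-\rho}\Big), \tag{6.6}
$$

and the change in $c$ during that cycle has Euclidean norm bounded by (6.6). The levels below $j$ are visited consecutively in each sweep. Hence the change in $\hat x_{<j}$ up to any point of a sweep is the difference of two intermediate errors, and it is also bounded by (6.6).

Summing over the cycles bounds $\|c\|$ and every $\|\hat x_{<j}\|_A$ at all times. The states are then bounded by (4.4) and Step 1. Altogether,

$$
B\le\frac{C(D+k\tau B)}{1-\rho}.
$$

The hypothesis on $k\tau$ lets us absorb the last term, so $B\le CD/(1-\rho)$. Now (6.5) bounds the first term in (6.3). For the second, use $\|s_{\ell+1}-E\hat x^{(k)}\|\le C\tau B$ from Step 1 and $E^tE\preceq A$. $\square$

**Corollary 6.3** (*Limiting Accuracy*). Assume (A1)–(A3). Use the setup of Theorem 5.1 with $\mu=1$, and run $k$ V-cycles on level $\ell$, where $Ck\tau\le1-\rho$. Put $\chi=C\tau/(1-\rho)^2$.

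1. If $g=0$, then $\|\hat x^{(k)}-A^{-1}b\|_A\le(\rho^k+\chi)\|A^{-1}b\|_A$.
2. If $b_0=0$, then $\|s_{\ell+1}-EA^{-1}E^tg\|\le(\rho^k+\chi)\|g\|$.
3. Let $E=\beta I$, where $\beta$ is a power of two with $\frac14\lambda_{\min}(A)\le\beta^2\le\lambda_{\min}(A)$. With $b_0=0$ and $g=b/\beta$, the nodal output $y=s_{\ell+1}/\beta$ satisfies
$$
\|y-A^{-1}b\|\le4(\rho^k+\chi)\|A^{-1}\|\|b\| .
$$

If all $\varepsilon_j=\varepsilon$, then

$$
\tau\le\ell(2+\Lambda_1)^{1/2}\varepsilon\le C\ell^{3/2}\varepsilon .
$$

If $\varepsilon_j=\varepsilon/(\ell-j+1)^2$, then $\tau\le C\varepsilon$.

*Proof.* The exact iterate has energy error at most $\rho^k\|A^{-1}b\|_A$. In case 1, $D=2\|A^{-1}b\|_A$. In case 2, $E^tE\preceq A$ gives $\|A^{-1}b\|_A\le\|g\|$, so $D\le2\|g\|$. Both bounds follow from (6.3), and case 3 is a rescaling of case 2. The estimates for $\tau$ follow from (3.4), (5.3), and $\sum_i i^{-3/2}<\infty$. $\square$

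**Remark 6.4** (*Understanding the Bounds*). The $\kappa^{1/2}$ barrier of [8] concerns the energy error of rounded nodal values. Case 1 avoids it by keeping the multilevel representation, and case 3 measures nodal values in the Euclidean norm. A perturbation of $b$ of norm $\varepsilon\|b\|$ can change the solution by $\varepsilon\|A^{-1}\|\|b\|$. For fixed $\rho$, case 3 matches this sensitivity up to $C\tau/\varepsilon$.

When $A=E^tE$, case 2 computes the orthogonal projection onto the range of $E$, as in a pressure projection. If $\Lambda_1$ is bounded and $\ell=O(\log n)$, as for standard finite element hierarchies [14], the limiting error in one precision is $O(\varepsilon\log n)$. This is the order of the usual bound for the fast Fourier transform [6, Chap. 24].

The restriction on $k$ is needed in the proof because the representation is redundant, so the coefficients may drift without changing $x$. It is mild for small $\tau$, since about $\log(1/\tau)/(1-\rho)$ cycles reach the limiting accuracy.

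**Remark 6.5** (*Graded Precision*). The second choice of precisions gives level $j$ about $2\log_2(\ell-j+1)$ extra bits. If the level sizes decrease geometrically, then all significands used in the solve phase, including those of the operator, occupy $O(n\log(1/\varepsilon))$ bits for any $\kappa$.

## 7. Convergence Theory: Fixed Precision

The dependence on $\ell$ can be removed without grading the precision if distant levels interact weakly. Assume the strengthened Cauchy–Schwarz inequality

$$
\|\Phi_i^tA\Phi_j\|\le\Gamma\gamma^{|i-j|},\qquad 0<\gamma<1. \tag{7.1}
$$

It holds, for example, for uniformly refined conforming finite elements for second-order problems with smooth coefficients [14]. In this section, $C$ may also depend on $\Gamma$ and $\gamma$.

**Theorem 7.1** (*Fixed Precision*). Assume (A1)–(A3) and (7.1). Let $E$ have no rows, so that the RHS is supplied through the $f_j$. Use the setup of Theorem 5.1 with $\mu=\gamma^{1/2}$, and use one precision $\varepsilon$ on all levels. If $Ck\varepsilon\le1-\rho$, then $k$ V-cycles give

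$$
\|\hat x^{(k)}-A^{-1}b\|_A\le\Big(\rho^k+\frac{C\varepsilon}{(1-\rho)^2}\Big)\|A^{-1}b\|_A ,
$$

with $C$ independent of $n$, $\ell$, and $\kappa$.

*Proof.* By (5.1), (5.2), and (7.1),

$$
\|X_j\|\le1,\qquad \|Y_j\|\le\mu<1,\qquad \|K_j\|^2\le\Gamma+\frac{\Gamma^2}{1-\gamma}.
$$

We repeatedly use the Schur test: a block matrix whose block norms decay geometrically away from the diagonal has norm at most $C$. In particular, $\|\sum_j\Phi_jv_j\|_A\le C\|v\|$. By duality, the stacked RHS satisfies $\|f\|\le C\|A^{-1}b\|_A$.

Redefine $B$ as the maximum of $D=2\|A^{-1}b\|_A$ and the norms of the stacked vectors $c,s,t$ at the beginning and end of all sweeps. Every local error on level $j$ is at most

$$
C\varepsilon\big(\|s_j\|+\|t_{j+1}\|+\|c_j^{\rm old}\|+\|c_j^{\rm new}\|+\|f_j\|\big).
$$

The stacked local errors of a sweep thus have norm at most $C\varepsilon B$. Since $\|Y_j\|\le\mu$, the Schur test gives the same bound for the accumulated errors in $s$ and $t$. It also bounds the exact stacked states by $C\|c\|$.

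Each sweep therefore has the form in Lemma 6.1 with all $z_i=0$ and with stacked norms $\|\eta\|+\|\theta\|\le C\varepsilon B$. In the indexing of that lemma, substitute

$$
\tilde e_i=e_i-\sum_{j\le i}\Phi_j\theta_j,\qquad
\tilde d_i=d_i-\theta_i,\qquad
\tilde\eta_i=\eta_i+\sum_{j<i}\Phi_i^tA\Phi_j\theta_j .
$$

These variables satisfy the same recursion with $\tilde\eta$ as the only perturbation. By (7.1), $\|\tilde\eta\|\le C\varepsilon B$ and $\|\tilde e_i-e_i\|_A\le C\varepsilon B$. The conclusions of Lemma 6.1 consequently hold with $\Delta$ replaced by $C\varepsilon B$.

Step 3 of the proof of Theorem 6.2 now gives (6.5) with $\varepsilon$ in place of $\tau$. Summing the changes in $c$ as in Step 4, and using the above bounds on the states, gives $B\le C(D+k\varepsilon B)/(1-\rho)$. Hence $B\le CD/(1-\rho)$, which proves the theorem. $\square$

## 8. Convergence Theory: Full Multigrid

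As in [8], we express discretization accuracy through the differences between the solutions on consecutive levels. Let $q>0$, and let the mesh parameters satisfy $0<h_1\le1$ and $1<\vartheta_0\le h_{j-1}/h_j\le\vartheta$. Assume that

$$
\|u_j-u_{j-1}\|_A\le C_0h_{j-1}^q\|A^{-1}b\|_A,\qquad 2\le j\le\ell, \tag{8.1}
$$

and that the RHS is supplied so that

$$
\|A^{-1}b_0\|_A+\|g\|\le C_1\|A^{-1}b\|_A . \tag{8.2}
$$

Condition (8.2) is trivial for $g=0$. It also holds for the nodal input of Corollary 6.3 whenever $\|A^{-1}\|^{1/2}\|b\|\le C_2\|A^{-1}b\|_A$, which is the algebraic smoothness property of [8]. In that case, no operation after the setup uses higher precision.

**Theorem 8.1** ($\mathcal{FMG}$). Assume (A1)–(A3), (8.1), and (8.2). Run $\mathcal{SV}$ with $N$ cycles on each top level $1,\dots,\ell$, where

$$
\rho^N\le\min\{\vartheta^{-q}/3,\;C_0h_1^q/2\}.
$$

There is a $c_*>0$, depending only on $p,\alpha,\sigma,\rho,N,q,\vartheta_0,C_0,C_1$, such that $\tau\le c_*h_\ell^q$ implies

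$$
\|\hat x^{(N\ell)}-A^{-1}b\|_A\le C_0h_\ell^q\|A^{-1}b\|_A .
$$

*Proof.* Normalize $\|A^{-1}b\|_A=1$. In exact arithmetic, the error with respect to $u_j$ after the cycles on level $j$ is at most $\frac12C_0h_j^q$. For $j=1$, this follows from $\|u_1\|_A\le1$. The induction step follows from (8.1) and $\frac32\rho^NC_0h_{j-1}^q\le\frac12C_0h_j^q$.

Next, $D\le C_1+1+C_0/(1-\vartheta_0^{-q})$, and $\ell h_\ell^q\le\ell\vartheta_0^{-q(\ell-1)}$ is bounded. For small enough $c_*$, Theorem 6.2 therefore applies with $k=N\ell$ and bounds the effect of rounding by $\frac12C_0h_\ell^q$. $\square$

**Remark 8.2** (*Required Precision*). If $\kappa\approx h^{-2m}$, the analysis in [8] asks for unit roundoffs of order $h^{q+m}$ for the iterate and $h^{q+2m}$ for the residual. With the setup of Theorem 5.1, a single unit roundoff of order $h^q/\ell^{3/2}$ suffices for the solve phase.

## 9. Changing Coefficients and General Matrices

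Many applications solve a sequence of problems on one mesh with different coefficients. When the contrast is bounded, the part of the setup that depends on the coefficients needs only working precision.

**Theorem 9.1** (*Changing Coefficients*). Fix $E$, the $P_j$, the $Z_j$, and the patches. There are matrices $Y_j,K_j$, depending only on these data, with the following property. Let $A=E^tWE$ satisfy (A1)–(A3), where $I\preceq W\preceq\zeta I$ and $W$ couples only rows of $E$ owned by the same patch. From $W,Y_j,K_j$ rounded to $\varepsilon$-precision, the $X_j$ can be computed in $O(\bar n)$ operations in that precision. Theorem 6.2 then holds for cycles in $\varepsilon$-precision with

$$
\tau=\zeta\ell^2(1+\zeta\Lambda_1)^{1/2}\varepsilon .
$$

*Proof.* In Algorithm 2, take $\mu=1$, omit the rows of kind (a), and use exact reduced QR factorizations $F_\pi=Q_\pi R_\pi$. Assemble $Y_j$ from the $Q_\pi$. Then $Y_j$ has orthonormal columns and $E\bar P_j=Y_\ell\cdots Y_jR_j$. Thus $\|R_jv\|\le\|v\|_{A_j}$, and we can take $\lambda_j=1$. Define

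$$
W_{\ell+1}=W,\qquad W_j=Y_j^tW_{j+1}Y_j,\qquad X_j=K_j^tW_j .
$$

Each $W_j$ is block diagonal with one block per patch, and $A_j=R_j^tW_jR_j$. Hence $X_j$ is sparse and (4.1) holds.

For $y=Y_\ell\cdots Y_js$, the components of $O_js$ are $y$ and the vectors $\Phi_i^tE^tWy$, $i\ge j$. Since $W^{1/2}EA^{-1}E^tW^{1/2}$ is an orthogonal projection,

$$
\sum_{i\ge j}\|\Phi_i^tE^tWy\|^2\le\Lambda_j\|A^{-1}E^tWy\|_A^2\le\Lambda_j\,y^tWy\le\zeta\Lambda_j\|s\|^2 .
$$

We can therefore take $\omega_j=(1+\zeta\Lambda_j)^{1/2}$.

By (2.1), the norms $\delta_j$ of the errors in the computed $W_j$ satisfy $\delta_j\le(1+C\varepsilon)\delta_{j+1}+C\zeta\varepsilon$. The hypothesis of Theorem 6.2 ensures $C\ell\varepsilon\le1$, so $W_j$ and $X_j$ have errors at most $C\zeta\ell\varepsilon$. Apply that theorem with $\varepsilon_j=\zeta\ell\varepsilon$. $\square$

For nested finite elements with energy $\int (D^mu)^ta(x)D^mu$, matrices with the properties used in this proof are explicit. Let $R_j$ expand $D^mu$ in orthonormal polynomials on each element, and let $Y_j$ re-expand those polynomials on its children.

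The construction also applies without symmetry or definiteness. In that case we prove stability of the product with the multilevel-preconditioned matrix, which is the operation required by a Krylov method.

**Theorem 9.2** (*General Matrices*). Let $A$ be any real square matrix, let the $Z_j$ have any scaling, and let $E$ have no rows. Assume (A1), with the owner of $z$ containing the supports of both $A_jz$ and $A_j^tz$. Put $\mathcal A=(\Phi_i^tA\Phi_j)_{i,j}$. After an exact setup whose results are rounded to $\varepsilon$-precision, $\mathcal Ac$ can be computed in $O(\bar n)$ operations in that precision, with error at most

$$
C\ell\varepsilon\|\mathcal A\|\|c\|,
$$

provided that $C\ell\varepsilon\le1$. Here $C$ depends only on $p$.

*Proof.* Run Algorithm 2 with $\mu=1$ and reduced QR factorizations, using $Q_\pi$ in place of $F_\pi R_\pi^{-1}$. Then (4.1) holds and every $O_j$ is an isometry. Define

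$$
U_j=[\,Y_{j-1}\cdots Y_1K_1,\ \dots,\ Y_{j-1}K_{j-1},\ K_j\,].
$$

By (4.1), $O_jU_j$ is the submatrix of $\mathcal A$ with row levels at least $j$ and column levels at most $j$. Hence $\|K_j\|\le\|U_j\|\le\|\mathcal A\|$.

Repeat the construction for $A^t$, marking the results with tildes. As in Lemma 4.2,

$$
(\mathcal Ac)_j=X_js_j+\tilde K_j^tt_j,\qquad
s_{j+1}=Y_j(s_j+K_jc_j),\qquad
t_j=\tilde Y_j^tt_{j+1}+\tilde X_j^tc_j,
$$

with zero initial states. The exact states satisfy $\|s_j\|\le\|\mathcal A\|\|c\|$ and $\|t_j\|\le\|c\|$. Since the transfers are contractions and $C\ell\varepsilon\le1$, induction with (2.1) shows that the computed states satisfy twice these bounds.

A local error in $s_j$ has norm at most $C\varepsilon\|\mathcal A\|\|c\|$ and reaches the result through $O_j$. A local error in $t_j$ has norm at most $C\varepsilon\|c\|$ and reaches it through $\tilde U_j^t$. The final evaluation on each level contributes at most $C\varepsilon\|\mathcal A\|\|c\|$. Summing these at most $3\ell$ contributions proves the bound. $\square$

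## 10. Conclusions

For SPD Galerkin hierarchies with bounded symbolic stencils and uniformly damped local relaxation, convergence of the V-cycle in exact arithmetic implies the existence of an implementation whose rounding errors do not depend on the condition number. After the setup, the precision is determined by the target accuracy, the exact convergence factor, and a mild dependence on the number of levels. That last dependence is removed by giving the coarse levels slightly more bits or, for multilevel input and output, by a strengthened Cauchy–Schwarz inequality.

The price is a setup in higher precision and a constant-factor increase in work and storage that depends on the stencil size. We have not optimized that factor or measured it in experiments. We have also not treated overflow, underflow, non-Galerkin coarsening, or the convergence of cycles for matrices that are not SPD.
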